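# Edgington's Combination Method under Heterogeneity: Which Averages of the True Effects Does the Confidence Interval Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgington's *p*-value combination method has been proposed for two-study meta-analysis because its confidence interval widens when the studies disagree. Its calibration, however, assumes a common true effect. Here, we ask what the interval covers when the true effects differ, assuming independent normal estimates with known standard errors. For any number of studies, any weights and any level, we determine whether some weighted average of the true effects is covered at the nominal level under arbitrary heterogeneity. With two studies there is always such an average. For the unweighted 95% interval there is one with up to four studies and none with five or more. For the unweighted two-study interval at levels of 95% and above, we find all covered averages. At 95%, they are those whose ratio of coefficients is within a factor of 2.30 of inverse-standard-error weighting, whereas the fixed-effect interval covers a single average. For two studies with normal random effects and levels of at least 80%, weights $1/\mathrm{SE}^\beta$ with $\beta\ge0$ always give better coverage of the mean than fixed-effect meta-analysis if and only if $\beta\le1$.

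## Highlights

**What is already known**

- Edgington's interval is exact under homogeneity. In simulations with heterogeneity, it loses less coverage than the fixed-effect interval.
- Under heterogeneity, the fixed-effect interval remains valid for the inverse-variance weighted average of the true effects.

**What is new** (normal estimates, known standard errors)

- The unweighted two-study 95% interval is valid for a whole range of averages, which we determine exactly. With five or more studies, it is valid for none.
- If one of two studies has more than 20 times the weight of the other, the 95% interval is valid only for the effect in that study.
- With two studies and normal random effects, inverse-standard-error weights always improve on the coverage of the fixed-effect 95% interval. Inverse-variance weights do not always do so.

**Potential impact**

- Two-study Edgington intervals can be reported with an explicit estimand and without assuming homogeneity.

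## 1 Introduction

A meta-analytic confidence interval (CI) can be interpreted only if one knows which quantity it covers. When the true study effects differ, there are two usual candidates: a weighted average of the effects in the studies at hand, and the mean of a distribution from which these effects were drawn. Rice et al. [1] emphasize that the fixed-effect CI is exact for one quantity of the first kind, the inverse-variance weighted average, however heterogeneous the studies are.

Pawel et al. [2] recently examined Edgington's method [3], which sums *p*-values, in 1226 two-study meta-analyses from the German Institute for Quality and Efficiency in Health Care (IQWiG). One of their examples has effect estimates 0.2 and −3.2 with standard errors 1.3 and 0.79. The fixed-effect 95% CI runs from −3.6 to −1.0, and Edgington's from −3.8 to 1.2. Both are calibrated under homogeneity, which is doubtful here ($Q=5.0$). The first CI keeps a precise meaning without homogeneity. To our knowledge, no such meaning has been established for the second, although it is about twice as wide.

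Earlier work gives partial indications. Held et al. [4] found by simulation that Edgington's CI covers a random-effects mean more often than the fixed-effect CI. For two studies, Pawel, Roos and Held [5] showed that the point estimate is the inverse-standard-error weighted average, and that the CI approaches the range of the two true effects as the standard errors vanish. Neither result is a finite-sample coverage guarantee.

Other approaches change the interval. Kronthaler and Held [6] integrate Edgington's method over a confidence distribution for the heterogeneity variance. Zou and Ding [7] enlarge the fixed-effect CI under a bound on the study biases. Closest in aim is Vilfort [8], who covers a class of weighted averages by widening a CI with a confidence bound on heterogeneity and applying a Bonferroni correction.

We ask which averages are covered by Edgington's CI as it stands. We also ask what coverage implies for the choice of weights, which was left open in [2]. Throughout, the estimates are independent and normal with known standard errors.

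Section 2 states the results, and Section 3 applies them to two IQWiG meta-analyses. The proofs are in the appendices.

## 2 Methods

Let $\hat\theta_i\sim N(\theta_i,\sigma_i^2)$, $i=1,\dots,k$, be independent, with $k\ge2$ and known $\sigma_i>0$. Write $\Phi$, $\varphi$ and $z_q$ for the standard normal distribution function, density and $q$-quantile. The one-sided *p*-value function of study $i$ is $p_i(\mu)=\Phi\{(\mu-\hat\theta_i)/\sigma_i\}$.

### 2.1 Edgington's method

Label the studies so that the weights satisfy $0<w_1\le\dots\le w_k$, and put $w_+=\sum_iw_i$ and $s_w(\mu)=\sum_iw_ip_i(\mu)$. For $0<\alpha<1$, let $c$ be the $\alpha/2$-quantile of $\sum_iw_iU_i$, where the $U_i$ are independent and uniform on $(0,1)$. The weighted Edgington CI of level $1-\alpha$ [2, 9] is

$$\{\mu: c\le s_w(\mu)\le w_+-c\}.$$

The unweighted method has all $w_i=1$.

An *average* is a quantity $\theta_\lambda=\sum_i\lambda_i\theta_i$ with nonnegative coefficients summing to one. The coefficients may depend on the standard errors, the weights and $\alpha$, but not on the true effects. We call a CI *valid* for $\theta_\lambda$ if

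$$\Pr(\theta_\lambda\in\mathrm{CI})\ge1-\alpha\qquad\text{for all }(\theta_1,\dots,\theta_k)\in\mathbb R^k.$$

The fixed-effect CI is valid for $\lambda_i\propto1/\sigma_i^2$ only. For any other average, its bias is unbounded while its width is fixed.

Let $Z$ be standard normal in $\mathbb R^k$, and define

$$A=\Big\{x:\sum_iw_i\Phi(-x_i)<c\Big\},\qquad b=E(Z\mid Z\in A),\qquad \Sigma=\operatorname{Cov}(Z\mid Z\in A).$$

A value $\mu$ lies below the CI exactly when the vector of $z$-statistics $(\hat\theta_i-\mu)/\sigma_i$ falls in $A$.

### 2.2 When is some average covered?

The answer depends on two thresholds,

$$\alpha_1=\frac{2w_1^k}{k!\,w_1\cdots w_k}\qquad\text{and}\qquad\alpha_2=\frac{w_1+\dots+w_{k-1}}{w_k}.$$

**Theorem 1.**

(a) *If $\alpha\le\alpha_1$, Edgington's CI is valid for the average with $\lambda_i^*\propto b_i/\sigma_i$. This is the only average for which the error probability on each side is always at most $\alpha/2$. For equal weights, $\lambda_i^*\propto1/\sigma_i$.*

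(b) *If $\alpha\ge\alpha_2$, the CI covers $\theta_k$ with probability exactly $1-\alpha$, whatever the other effects are.*

(c) *If $\alpha>\alpha_1$, the CI is valid for no average, except for $\theta_k$ when $\alpha\ge\alpha_2$. The infimum of the coverage is zero whenever $\lambda_1>0$, and for every average if the weights are equal.*

The proof is in Appendix A. For two studies, $\alpha_1=\alpha_2=w_1/w_2$, so some average is always covered. In case (a), we then have $c=\sqrt{\alpha w_1w_2}$ and

$$\lambda_i^*\propto\frac{w_i^2}{\sigma_i}\,\Phi\big(\sqrt2\,z_{c/w_i}\big).\tag{1}$$

Once $w_2/w_1>1/\alpha$, the effect of the study with the smaller weight drops out of the estimand. For a 95% CI, this happens when the ratio of standard errors exceeds $\sqrt{20}=4.47$ under inverse-variance weights, or 20 under inverse-standard-error weights.

For $k\ge3$ we have $\alpha_1<\alpha_2$, so there are levels at which no average is covered. The unweighted method covers an average exactly when $\alpha\le2/k!$. This allows up to four studies at the 95% level and up to five at the 99% level.

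### 2.3 Which averages are covered?

Two-sided coverage allows the errors on the two sides to compensate for each other, so $\lambda^*$ need not be the only valid choice. Put $\psi(p)=\varphi(z_p)$ and $H_\lambda=\{v\in\mathbb R^k:\sum_i\lambda_i\sigma_iv_i=0\}$.

**Theorem 2.**

(a) *Let $k=2$ and $\alpha\le0.05$. The unweighted CI is valid for $\theta_\lambda$ if and only if $\lambda_1,\lambda_2>0$ and*

$$\frac1{\rho_\alpha}\le\frac{\lambda_1\sigma_1}{\lambda_2\sigma_2}\le\rho_\alpha .$$

*Here $\rho_\alpha>1$ is defined, with $c=\sqrt\alpha$, by*

$$\rho_\alpha+\frac1{\rho_\alpha}=\frac{4J}{\psi(c)^2},\qquad J=\int_0^c\psi'(p)\,\psi(c-p)\,dp.$$

(b) *For any $k$ and weights, suppose that $\alpha\le\alpha_1$ and that no eigenvalue of $\Sigma$ exceeds $1-2/\pi$. Then the CI is valid for $\theta_\lambda$ if and only if*

$$v^\top(\Sigma+bb^\top)v\le v^\top v\qquad\text{for all }v\in H_\lambda.\tag{2}$$

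*For fixed $k$ and weights, both assumptions hold for all sufficiently small $\alpha$.*

Condition (2) says that coverage does not drop, to second order, under small departures from homogeneity. The main step in Appendix B is a moment inequality which shows that this local condition controls heterogeneity of every size.

For $\alpha=0.05$, numerical integration gives $J=0.0611$ and $\rho_{0.05}=2.30$ (rounded). With equal standard errors, the 95% CI is therefore valid for every average with $\lambda_1$ between about 0.30 and 0.70.

For general $r=\sigma_1/\sigma_2$, the CI is valid for the simple mean $(\theta_1+\theta_2)/2$ exactly when $\max\{r,1/r\}\le\rho_{0.05}$. The same condition decides whether it is valid for the inverse-variance average. Within this range, readers who prefer either estimand can use the same interval.

### 2.4 Comparison with fixed-effect meta-analysis under random effects

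Suppose now that the $\theta_i$ are drawn independently from $N(\mu,\tau^2)$ with $\tau>0$, and that the target is $\mu$. The comparator is the inverse-variance fixed-effect CI of the same level.

**Theorem 3.**

(a) *If $\alpha\le2/k!$, the unweighted CI has strictly higher coverage than the fixed-effect CI, for all standard errors and all $\tau>0$.*

(b) *The same holds for $k=2$, $\alpha\le0.2$ and weights $w_i=1/\sigma_i^\beta$ with $0\le\beta\le1$.*

(c) *Let $k=2$ and $w_i=1/\sigma_i^\beta$ with $\beta>1$, and fix $\alpha$, $\tau$ and $\sigma_2$. For all sufficiently large $\sigma_1$, Edgington's CI has strictly lower coverage than the fixed-effect CI.*

The proof is in Appendix C. For two studies at the usual levels, inverse-standard-error weighting is thus the strongest power weighting that never loses to fixed-effect meta-analysis. The loss in (c) is small, of order $\sigma_2^2/\sigma_1^2$.

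### 2.5 Many studies

The failure in Theorem 1(c) arises because *p*-values are bounded. An outlying study can move an average arbitrarily far but has limited influence on their sum. With many studies, the CI instead covers a quantity that is itself insensitive to outliers. Let $\theta^\circ$ be the unique $\mu$ at which the expected *p*-values average one half, that is,

$$\sum_i\Phi\Big(\frac{\mu-\theta_i}{\sqrt2\,\sigma_i}\Big)=\frac k2 .$$

**Theorem 4.** *For every $\alpha$ there is a $k_0$ with the following property. For $k\ge k_0$, all standard errors and all fixed true effects, the unweighted CI misses $\theta^\circ$ on each side with probability at most $\alpha/2$.*

The proof is in Appendix D. The result resembles Hoeffding's theorem [10] that unequal success probabilities shrink binomial tails. For two studies, $\theta^\circ$ is the inverse-standard-error average of Theorem 1(a).

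## 3 Application to IQWiG two-study meta-analyses

Table 1 returns to the example from the introduction, with $\sigma_1=1.3$ (GETSET) and $\sigma_2=0.79$ (PACE).

**Table 1.** 95% CIs as reported in [2], and the coefficient $\lambda_1$ of the GETSET effect in averages for which they are valid.

| Method | 95% CI | $\lambda_1$ with both error rates at most 2.5% | All valid $\lambda_1$ |
|---|---|---|---|
| Fixed-effect | −3.6 to −1.0 | 0.27 | 0.27 only |
| Edgington | −3.8 to 1.2 | 0.38 | 0.21 to 0.58 |
| Edgington (1/SE) | −3.9 to 0.9 | 0.34 | not computed |
| Edgington (1/SE²) | −4.1 to 0.6 | 0.30 | not computed |

The fixed-effect CI gives evidence that one particular average, $0.27\,\theta_1+0.73\,\theta_2$, is negative. The unweighted Edgington CI is valid for that average, for the simple mean, and for the rest of the stated range. It includes zero. The disagreement in significance thus goes together with a difference in what the two intervals guarantee.

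Another meta-analysis in [2, Appendix E] has study results −1.6 (−1.7 to −1.5) and −0.1 (−1.0 to 0.8). The ratio of standard errors is well above 4.47. By Theorem 1, the inverse-variance weighted Edgington CI, −1.7 to −1.5, is exact for the effect in the precise study and is valid for no other average.

## 4 Discussion

Edgington's two-study CI does not need homogeneity to be interpretable. For every choice of weights and level, it covers an explicit average of the true effects. The unweighted 95% CI covers a range of averages while remaining exact under homogeneity. This is one precise benefit of its adaptive width.

The results also support the tentative preference in [2] for inverse-standard-error weights. For two studies at the 95% level, these weights always improve on fixed-effect coverage under normal random effects. They also keep both studies in the estimand up to a standard error ratio of 20. Inverse-variance weights have neither property.

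The results have limits. They assume normal estimates with known standard errors, which may be a poor approximation for sparse binary data. Validity holds for each average separately, not simultaneously. Better coverage of a random-effects mean is not nominal coverage: as $\tau\to\infty$, each *p*-value tends to 0 or 1, and the coverage of the unweighted two-study CI tends to 1/2.

Two questions remain open. When $\alpha\le\alpha_1$, we have determined the full set of covered averages only under the eigenvalue condition of Theorem 2. In addition, the proof of Theorem 4 gives no explicit $k_0$, so we do not know whether the unweighted 95% CI covers $\theta^\circ$ for every number of studies.

## Appendix A: Existence of a covered average

For a target $\mu$, put $\delta_i=(\theta_i-\mu)/\sigma_i$ and $F(\delta)=\Pr(Z+\delta\in A)$. The target lies below the CI with probability $F(\delta)$ and above it with probability $F(-\delta)$, and $F(0)=\alpha/2$. For $\mu=\theta_\lambda$, the vector $\delta$ ranges over all of $H_\lambda$. Validity therefore means

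$$F(\delta)+F(-\delta)\le\alpha\qquad\text{for all }\delta\in H_\lambda .$$

In all appendices, $z=z_{1-\alpha/2}>0$.

### A.1 Convexity

For $0\le y\le w_1$, we have $\Pr(\sum_iw_iU_i\le y)=y^k/(k!\prod_iw_i)$. Hence $\alpha\le\alpha_1$ is equivalent to $c\le w_1$.

**Lemma 1.** *If $c\le w_1$, then $A$ is convex.*

*Proof.* Let $G(x)=\sum_iw_ip_i$ with $p_i=\Phi(-x_i)$. We first show that if $G(x)<w_1$, $d\ne0$ and $d^\top\nabla G(x)=0$, then

$$d^\top\nabla^2G(x)\,d=\sum_iw_ix_i\varphi(x_i)d_i^2>0.\tag{3}$$

This is clear if all $x_i>0$, so suppose $x_j\le0$. Since $\sum_ip_i<1$, we have $x_i>|x_j|$ for all $i\ne j$. The constraint $\sum_iw_i\varphi(x_i)d_i=0$ forces $d_i\ne0$ for some $i\ne j$. Thus

$$M=\sum_{i\ne j}w_ix_i\varphi(x_i)d_i^2>0,$$

which settles the case $x_j=0$.

Let $x_j<0$. The function $R(y)=\varphi(y)/\{y\Phi(-y)\}$ decreases on $(0,\infty)$, because $1/R(y)=\int_0^\infty e^{-s-s^2/(2y^2)}ds$. Also $\sum_{i\ne j}w_ip_i<w_1-w_jp_j\le w_j\Phi(-|x_j|)$. Therefore

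$$\sum_{i\ne j}\frac{w_i\varphi(x_i)}{x_i}=\sum_{i\ne j}w_ip_iR(x_i)<\frac{w_j\varphi(x_j)}{|x_j|}.$$

The constraint and the Cauchy–Schwarz inequality now give $\{w_j\varphi(x_j)d_j\}^2<Mw_j\varphi(x_j)/|x_j|$, which is (3).

Now suppose that the segment between $x,x'\in A$ leaves $A$. Choose $c'$ with $\max\{G(x),G(x')\}<c'<c$. As the segment is shifted in direction $(1,\dots,1)$, the maximum of $G$ on it decreases continuously to zero. At some shift, this maximum equals $c'$. It is then attained at an interior point of the segment, contradicting (3). ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $\gamma$ be the standard normal measure. Ehrhard's inequality [11] states that for convex sets $A_0,A_1$ and $0<t<1$,

$$\Phi^{-1}[\gamma\{(1-t)A_0+tA_1\}]\ge(1-t)\,\Phi^{-1}\{\gamma(A_0)\}+t\,\Phi^{-1}\{\gamma(A_1)\}.$$

Applied to translates of $A$, it shows that $\Phi^{-1}\circ F$ is concave. Since $\nabla F(0)=E\{Z1_A(Z)\}=\alpha b/2$, the tangent plane at zero gives

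$$F(\delta)\le\Phi(-z+g^\top\delta),\qquad g=\frac{\alpha b}{2\varphi(z)}.\tag{4}$$

Every $b_i$ is positive, because the nonempty sections of $A$ in direction $i$ are upper half-lines. For $\lambda=\lambda^*$ we have $H_\lambda=b^\perp$, and (4) gives $F(\pm\delta)\le\alpha/2$ there.

Conversely, if $F\le F(0)$ on $H_\lambda$, then $\nabla F(0)$ is orthogonal to $H_\lambda$, so $\lambda=\lambda^*$. For equal weights, the $b_i$ are equal by symmetry. (In that case, the bound on $F$ over $b^\perp$ can also be obtained by the majorization method of [12].)

**Part (b).** Put $w_0=w_1+\dots+w_{k-1}$, so that $w_0\le\alpha w_k$. On $[w_0,w_k]$, the null distribution function of the weighted sum is $(y-w_0/2)/w_k$. Hence $c=(w_0+\alpha w_k)/2$, which lies in this range.

At $\mu=\theta_k$, the *p*-value $p_k$ is uniform and independent of $T=\sum_{i<k}w_ip_i\in[0,w_0]$. Given $T$, the two error probabilities are $(c-T)/w_k$ and $(c-w_0+T)/w_k$, and their sum is $\alpha$. The other studies only decide how $\alpha$ is split between the tails. This is the mechanism used by Yu and Hoff [13].

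**Part (c).** Let $S=\{i:w_i<c\}$, which contains 1, and let $L$ be its complement. Suppose $\lambda_j>0$ for some $j\in S$. Set $\delta_i=t$ for $i\ne j$ and choose $\delta_j$ so that $\delta\in H_\lambda$. As $t\to\infty$, all $p_i$ with $i\ne j$ tend to zero in probability. Since $w_jp_j\le w_j<c$, the coverage tends to zero. For equal weights, $S$ contains every study. This proves the statements about the infimum.

Validity thus requires $\lambda_i=0$ on $S$, so $L$ is nonempty. Let $w_S=\sum_{i\in S}w_i$, and let $F_L$ be the distribution function of $\sum_{i\in L}w_iU_i$. Take $\delta_i=0$ on $L$ and $\delta_i\to\infty$ on $S$. The non-coverage tends to

$$F_L(c)+F_L(c-w_S).\tag{5}$$

With $T=\sum_{i\in S}w_iU_i$, which is symmetric about $w_S/2$, the definition of $c$ gives

$$\alpha=E\{F_L(c-T)+F_L(c-w_S+T)\}.$$

For $y\le c$, the function $F_L(y)$ is proportional to $\max(y,0)^{|L|}$ and is therefore convex. So (5) exceeds $\alpha$ unless $F_L$ is affine on $[c-w_S,c]$. This requires $L=\{k\}$ and $c\ge w_S$. Then $\theta_\lambda=\theta_k$ and $\alpha=(2c-w_S)/w_k\ge\alpha_2$. ∎

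### A.3 Moments for two studies

Let $c\le w_1$ and $q_i=c/w_i$. Given $Z\in A$, we can write $Z_i=-z_{q_iB_i}$, where $B$ is uniform on the simplex $\{B_i>0,\ \sum_iB_i<1\}$. We use the identities

$$\psi'(p)=-z_p,\qquad(\psi\psi')'(p)=z_p^2-1,\qquad\Psi(q):=\int_0^q\psi(p)\,dp=\frac{\Phi(\sqrt2\,z_q)}{2\sqrt\pi}.$$

The function $\psi$ is concave and symmetric about 1/2, with $\psi(0)=0$.

For $k=2$, the variable $q_iB_i$ has density $2(q_i-p)/q_i^2$ on $(0,q_i)$. Integration by parts gives

$$b_i=\frac{2\Psi(q_i)}{q_i^2},\qquad E(Z_i^2\mid Z\in A)=1+\frac{\psi(q_i)^2}{q_i^2}.\tag{6}$$

The first formula yields (1). In the unweighted case, integration over the triangle $p_1+p_2<c$ also gives

$$E(Z_1Z_2\mid Z\in A)=2J/c^2.\tag{7}$$

## Appendix B: The set of covered averages

### B.1 A moment inequality

The proof below compares sign changes of densities with those of an interpolation error, a classical device [14, 15]. To apply it to a non-centred variable, we first fold one tail and then compare with the half-normal distribution.

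**Lemma 2.** *Let $Y$ have density $a(y)\varphi(y)$, where $a\ge0$ is log-concave, and let $N$ be standard normal. If $EY^2\le1$ and $\operatorname{Var}Y\le1-2/\pi$, then $EY^{2n}\le EN^{2n}$ for all integers $n\ge1$.*

*Proof. Reduction.* Translates and reflections of $Y$ have densities of the same form. The set $\{s:E(Y+s)^2\le1\}$ is a compact interval containing zero, and $E(Y+s)^{2n}$ is convex in $s$. It suffices to treat the endpoints of this interval. After a reflection if necessary, we may therefore assume

$$EY^2=1,\qquad EY\ge\sqrt{2/\pi}=E|N|.\tag{8}$$

*Shape of $a$.* Suppose that on $(0,\infty)$ the function $a$ is nonincreasing, or is at most 2 almost everywhere. In either case $EY\le E|N|$, with equality only if $Y$ is distributed as $|N|$. The claim then follows from (8).

Otherwise, log-concavity implies that $a$ is nondecreasing on $(-\infty,0]$ with limit zero at $-\infty$. It also implies that $\{y>0:a(y)>2\}$ is an interval, with endpoints $0\le u<u'\le\infty$.

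If $u'=\infty$, then $y(y-u)\{a(y)-2\cdot1_{y>0}\}$ is nonnegative almost everywhere and positive for $y>u$. Its integral against $\varphi$ is $-u(EY-E|N|)\le0$, a contradiction. So $u'<\infty$, and $a$ is nonincreasing on $(u',\infty)$ with limit zero.

*Folding.* Let $\tilde Y=-Y$ if $Y<-u'$, and $\tilde Y=Y$ otherwise. Then $\tilde Y$ has the same even moments as $Y$, and $E\tilde Y\ge E|N|$. Write its density as $\tilde a\varphi$. On $(-u',u')$ we have $\tilde a=a$. On $(u',\infty)$ we have $\tilde a(y)=a(y)+a(-y)$, which is nonincreasing with limit zero.

Hence there is a finite $v\ge u'$ such that $D(y)=\tilde a(y)-2\cdot1_{y>0}$ is nonnegative on $(-\infty,0)$ and $(u,v)$, and nonpositive on $(0,u)$ and $(v,\infty)$. Thus

$$y(y-u)(y-v)D(y)\le0\ \text{ for all }y,\qquad D(y)=0\ \text{ for }y<-v.\tag{9}$$

*Interpolation.* Let $n\ge2$, and let $\ell_1y-\ell_0$ be the line that agrees with $y^{2n-1}$ at $u$ and $v$. Then $\ell_0=uv(v^{2n-2}-u^{2n-2})/(v-u)\ge0$, and

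$$y^{2n}=\ell_1y^2-\ell_0y+y(y-u)(y-v)P(y),\qquad P(y)=\sum_{j=0}^{2n-3}u^{2n-3-j}\,\frac{v^{j+1}-y^{j+1}}{v-y}.$$

Every term of $P$ is nonnegative for $y\ge-v$. Integrating against $D\varphi$ and using (9) gives

$$EY^{2n}-EN^{2n}\le\ell_1(E\tilde Y^2-1)-\ell_0(E\tilde Y-E|N|)\le0.\qquad∎$$

### B.2 Proof of Theorem 2(b)

Let $v\in H_\lambda$ be a unit vector, and let $Y$ have the distribution of $v^\top Z$ given $Z\in A$. The normal likelihood ratio gives

$$F(tv)+F(-tv)=\alpha\,e^{-t^2/2}\,E\cosh(tY).\tag{10}$$

As $t\to0$, this equals $\alpha\{1+t^2(EY^2-1)/2+O(t^4)\}$. Validity thus requires $EY^2\le1$ for every such $v$, which is (2).

Conversely, assume (2). The density of $Y$ is $a\varphi$ with $a(y)\propto\Pr(Z\in A\mid v^\top Z=y)$. Integrating a log-concave function over some of its variables preserves log-concavity [16], so $a$ is log-concave by Lemma 1. Moreover, $\operatorname{Var}Y=v^\top\Sigma v\le1-2/\pi$. Lemma 2 gives $E\cosh(tY)\le e^{t^2/2}$, so (10) is at most $\alpha$ for every $t$.

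For the last assertion, note that for $0<u<u'<1$,

$$z_{qu'}-z_{qu}=\int_u^{u'}\frac{q}{\psi(qs)}\,ds.\tag{11}$$

The ratio $\psi(p)/p$ is decreasing in $p$ and tends to infinity as $p\to0$. So (11) is increasing in $q$ and tends to zero as $q\to0$. By Section A.3, $\Sigma_{ii}=\tfrac12E(z_{q_iB_i}-z_{q_iB_i'})^2$, where $B'$ is an independent copy of $B$. Dominated convergence gives $\Sigma\to0$ as $\alpha\to0$. ∎

### B.3 Proof of Theorem 2(a)

Here $\alpha_1=1$ and $q_1=q_2=c=\sqrt\alpha$. We first verify the eigenvalue condition. Given $Z\in A$, the variable $Z_1$ decreases in $B_1$, while $E(Z_2\mid B_1)$ increases in $B_1$. Hence $\Sigma_{12}\le0$. By (6) and (7), the larger eigenvalue of $\Sigma$ is

$$\Sigma_{11}-\Sigma_{12}=\tfrac12E(z_{cB_1}-z_{cB_2})^2=1+\frac{\psi(c)^2-2J}{c^2}.\tag{12}$$

By (11), it increases in $c$, so it is enough to consider $c=\sqrt{0.05}$.

Splitting $J$ at $c/2$ and integrating by parts gives

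$$J=\psi(c/2)^2+2\int_0^{c/2}\psi(p)\,\psi'(c-p)\,dp.$$

Both factors of the integrand increase in $p$. Chebyshev's integral inequality on $[0,c/4]$ and $[c/4,c/2]$ yields

$$J\ge\psi(\tfrac c2)^2+\frac8c\Big[\Psi(\tfrac c4)\big\{\psi(c)-\psi(\tfrac{3c}4)\big\}+\big\{\Psi(\tfrac c2)-\Psi(\tfrac c4)\big\}\big\{\psi(\tfrac{3c}4)-\psi(\tfrac c2)\big\}\Big].$$

The five values needed come from the normal distribution function and density:

| $\psi(c)$ | $\psi(3c/4)$ | $\psi(c/2)$ | $\Psi(c/4)$ | $\Psi(c/2)$ |
|---|---|---|---|---|
| 0.29886 | 0.25085 | 0.19024 | 0.003459 | 0.012022 |

Allowing for rounding, they give $J>0.06065$ and $\psi(c)^2<0.08933$. So (12) is below $0.361$, whereas $1-2/\pi>0.363$.

Part (b) therefore applies for every $\alpha\le0.05$. The line $H_\lambda$ is spanned by $(\lambda_2\sigma_2,-\lambda_1\sigma_1)$. By (6) and (7), condition (2) becomes

$$\psi(c)^2\,(\lambda_1^2\sigma_1^2+\lambda_2^2\sigma_2^2)\le4J\,\lambda_1\sigma_1\lambda_2\sigma_2,$$

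which is the stated range. Since (12) is below one, $4J/\psi(c)^2>2$, so $\rho_\alpha>1$ exists. ∎

## Appendix C: Random effects

This appendix proves Theorem 3. Put $\nu_i=\tau^2/\sigma_i^2$, so that the $\delta_i$ are independent $N(0,\nu_i)$. The fixed-effect CI misses $\mu$ with probability

$$e_{\mathrm{FE}}=2\Phi(-z/\kappa),\qquad\kappa^2=1+\frac{\sum_i\nu_i^2}{\sum_i\nu_i}.$$

Edgington's CI misses it with probability $e_{\mathrm E}=2EF(\delta)$. For two studies, label them so that $\sigma_1\ge\sigma_2$. Put $\varepsilon=\nu_1/\nu_2\le1$ and $\omega=w_1/w_2=\varepsilon^{\beta/2}$.

### C.1 The case $\alpha\le\alpha_1$

Averaging (4) over $\delta$ gives

$$e_{\mathrm E}\le2\Phi\Big\{-z\Big/\Big(1+\sum_ig_i^2\nu_i\Big)^{1/2}\Big\}.$$

It suffices to show

$$\sum_ig_i^2\nu_i<\frac{\sum_i\nu_i^2}{\sum_i\nu_i}.\tag{13}$$

We first show that $\|g\|<1$. Let $u=b/\|b\|$. Among sets $A'$ of probability $\alpha/2$, the expectation $E\{u^\top Z\,1_{A'}(Z)\}$ has maximum $\varphi(z)$. Up to null sets, only the half-space $\{u^\top x>z\}$ attains it. Since $u_1>0$, this half-space contains open sets on which $x_2,\dots,x_k$ are arbitrarily negative. Such sets lie outside $A$, because $w_+-w_1\ge w_+/2>c$. Hence $\|g\|<1$.

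For equal weights, it follows that $\sum_ig_i^2\nu_i<\sum_i\nu_i/k\le\sum_i\nu_i^2/\sum_i\nu_i$. This proves part (a).

For part (b), let $\bar\psi(q)=\Psi(q)/q=\int_0^1\psi(qs)\,ds$. This function is concave, and $\bar\psi(1/2)=\bar\psi(1)$ by symmetry. We have $q_2\le q_1\le1$ and $q_2\le\sqrt\alpha<1/2$, so $\bar\psi(q_1)\ge\bar\psi(q_2)$. By (6),

$$\frac{g_1}{g_2}=\omega\,\frac{\bar\psi(q_1)}{\bar\psi(q_2)}\ge\omega\ge\sqrt{\nu_1/\nu_2}.$$

Thus $g_2^2/\|g\|^2\le\nu_2/(\nu_1+\nu_2)$. Together with $\nu_1\le\nu_2$ and $\|g\|<1$, this gives (13).

### C.2 The case $k=2$ and $\omega<\alpha$

By Section A.2, $c=(w_1+\alpha w_2)/2$. So $\mu$ lies below the CI exactly when $p_2<\alpha/2+\omega Y$, where $Y=1/2-p_1$. The variable $Y$ is distributed as $\Phi(\sqrt{1+\nu_1}\,N)-1/2$ with $N$ standard normal. It is therefore symmetric, with $|Y|<1/2$ and $EY^2\ge1/12$.

Put $\kappa_2^2=1+\nu_2$. The distribution function of $p_2$ is $h(p)=\Phi(z_p/\kappa_2)$, and

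$$e_{\mathrm E}=E\{h(\alpha/2+\omega|Y|)+h(\alpha/2-\omega|Y|)\}.\tag{14}$$

Differentiation gives

$$-h''(p)=\frac{\nu_2}{\kappa_2^3}\cdot\frac{-z_p\,\varphi(z_p/\kappa_2)}{\varphi(z_p)^2},$$

which is positive and decreasing on $(0,1/2)$. Put $K=-h''(\alpha/2)>0$.

Let $\alpha\le0.2$ and expand both terms of (14) about $\alpha/2$. The linear terms cancel. The remainder of the first term is nonpositive, and that of the second is at most $-K\omega^2Y^2/2$. Hence

$$e_{\mathrm E}\le2h(\alpha/2)-K\omega^2/24.\tag{15}$$

For the fixed-effect CI, $1+\nu_2/(1+\varepsilon)\le\kappa^2\le\kappa_2^2$. This implies $\kappa_2^2/\kappa^2\le1+\varepsilon\nu_2/\kappa_2^2$, and so $0\le1/\kappa-1/\kappa_2\le\varepsilon\nu_2/(2\kappa_2^3)$. The mean value theorem gives

$$e_{\mathrm{FE}}\ge2h(\alpha/2)-K\varepsilon\,\varphi(z)^2.\tag{16}$$

For $\beta\le1$ and $\alpha\le0.2$, we have $\omega^2\ge\varepsilon$ and $\varphi(z)^2<0.031<1/24$. So (15) and (16) complete the proof of part (b).

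For part (c), let $\varepsilon\to0$ with $\nu_2$ fixed. Eventually $\omega<\alpha$, and (14) gives $e_{\mathrm E}=2h(\alpha/2)+O(\varepsilon^\beta)$. Since $\kappa^2=\kappa_2^2-\varepsilon\nu_2+O(\varepsilon^2)$, inequality (16) is an equality up to $O(\varepsilon^2)$. For $\beta>1$, it follows that $e_{\mathrm E}-e_{\mathrm{FE}}=K\varphi(z)^2\varepsilon+o(\varepsilon)$, which is positive for small $\varepsilon$. ∎

## Appendix D: Many studies

This appendix proves Theorem 4. For $N$ standard normal, let $\Phi(N+\delta)-1/2$ have mean $m(\delta)$, variance $1/12-d(\delta)$ and characteristic function $\chi_\delta$. Then $m(\delta)=\Phi(\delta/\sqrt2)-1/2$. Writing $E\Phi(N+\delta)^2$ as a bivariate normal probability and differentiating in the correlation gives

$$d(\delta)=\frac1{2\pi}\int_0^{1/2}\frac{1-e^{-\delta^2/(2+2s)}}{\sqrt{1-s^2}}\,ds.$$

So $d(\delta)$ lies between two positive multiples of $\min(\delta^2,1)$.

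In $L^1$, we have $\varphi(x-\delta)=\varphi(x)+\delta x\varphi(x)+O(\delta^2)$. It follows that

$$\chi_\delta(u)-\chi_0(u)=m(\delta)\,\ell(u)+O\{d(\delta)\}$$

for a bounded function $\ell$. This holds uniformly in $\delta$, and in $u$ that are real or lie in the complex unit disc. (For $|\delta|>1$ it follows from boundedness.)

At $\mu=\theta^\circ$ we have $\sum_jm(\delta_j)=0$. With $D=\sum_jd(\delta_j)$ and $\epsilon_j=\chi_{\delta_j}-\chi_0$, this gives

$$\sum_j\epsilon_j=O(D),\qquad\sum_j|\epsilon_j|^2=O(D).\tag{17}$$

By symmetry, it suffices to bound $F(\delta)=\Pr\{\sum_j(1/2-p_j)>t\}$, where $t=k/2-c$ satisfies $t\sqrt{12/k}\to z$. Suppose that $F(\delta)>\alpha/2$ along a sequence of configurations with $k\to\infty$. Then $D>0$, and we may assume $12D/k\to d_0\in[0,1]$.

If $0<d_0<1$, the central limit theorem gives $F(\delta)\to\Phi(-z/\sqrt{1-d_0})<\alpha/2$. If $d_0=1$, Chebyshev's inequality gives $F(\delta)\to0$. So $D=o(k)$. Put $\Delta=\prod_j\chi_{\delta_j}-\chi_0^k$.

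*Small arguments.* On the complex unit disc, $|\chi_\delta-1|\le e^{1/2}-1<1$. So $\Lambda=\sum_j(\log\chi_{\delta_j}-\log\chi_0)$ is analytic there, and is $O(D)$ by (17). Since $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=D$, the maximum principle gives $\Lambda(u)=Du^2/2+O(D|u|^3)$.

We also have $\Delta=\chi_0^k(e^\Lambda-1)$, and $0<\chi_0(u)\le e^{-u^2/24}$ on $[-1,1]$. Therefore

$$\frac kD\,\Delta\big(s\sqrt{12/k}\big)\to6s^2e^{-s^2/2},$$

and the left side is $O(s^2e^{-s^2/4})$ uniformly for $|s|\le\sqrt{k/12}$.

*Large arguments.* All but $o(k)$ of the $\delta_j$ lie in $[-1,1]$. For such $\delta$, the density $f$ of $\Phi(N+\delta)$ is monotone on $(0,1)$ and uniformly bounded in $L^2$. Hence

$$|\chi_\delta(u)|\le\tfrac12\|f-f(\cdot+\pi/u)\|_1\le\|f\|_2\sqrt{\pi/|u|}.$$

By this bound and compactness, there is an $\eta<1$ with $|\chi_\delta(u)|\le\eta$ for $|\delta|\le1$ and real $|u|\ge1$. Telescoping twice gives

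$$\Delta=\chi_0^{k-1}\sum_j\epsilon_j+\sum_{j<j'}\epsilon_j\epsilon_{j'}\,\chi_0^{k-1-j}\prod_{l<j}\chi_{\delta_l}.$$

With (17), we obtain $\Delta(u)=O(kD\,\eta^{k/2}|u|^{-1/2})$ for real $|u|\ge1$.

*Inversion.* Fourier inversion and dominated convergence now give

$$F(\delta)-\frac\alpha2=\frac1\pi\int_0^\infty\operatorname{Im}\{e^{-itu}\Delta(u)\}\,\frac{du}u=\frac Dk\,\{-6z\varphi(z)+o(1)\}.$$

This is eventually negative, a contradiction. ∎
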